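# Robust Log-Concave Sampling with Near-Optimal Query Complexity via Pooled Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many stochastic gradients are needed to sample from a well-conditioned log-concave distribution in high dimension, when each gradient is replaced by an outlier with probability $\eta$. Let the potential be $1$-strongly convex and the noise covariance be at most $\sigma^2I$. No algorithm has Wasserstein error below order $\sigma\sqrt\eta$. For an error $\varepsilon$ between this level and $\sigma$, and for large dimension $d$, we prove that the query complexity is $\eta d(\sigma/\varepsilon)^4$ up to logarithms. The exponent becomes $2+4/q$ when the noise norm has $q$ moments. Without outliers, our algorithm uses only $\widetilde O(d^{3/4})$ queries. Any fixed corruption rate therefore makes sampling linear in the dimension, although it can remain much cheaper than locating the mode. The upper bound holds against adaptive outliers and uses a Langevin iteration which filters the gradients of many steps together. The lower bound already holds for Gaussian targets and i.i.d. outliers.

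## 1 Introduction

Langevin algorithms are a standard way to sample from a density known through the gradient of its logarithm (Dalalyan, 2017). In large-scale Bayesian learning, this gradient is estimated from randomly chosen data points (Welling & Teh, 2011). If some of the data are corrupted, so is a fraction of the gradients.

Robust statistics (Huber, 1964) offers a remedy. The mean of a distribution with covariance at most $\sigma^2I$ can be estimated efficiently, within any error $\varepsilon\gtrsim\sigma\sqrt\eta$, from about $d\sigma^2/\varepsilon^2$ contaminated samples (Diakonikolas & Kane, 2023). One may call such an estimator at every Langevin step. The total cost is then $d\sigma^2/\varepsilon^2$ times the number of steps.

This may be far more than necessary. A sampler is judged only by the law of its output, and centered gradient noise can be hidden in the noise that it injects anyway. Outliers need not be centered, and it is unclear how much of this advantage survives them. To our knowledge, the query complexity of robust sampling was unknown even for Gaussian targets.

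We study the task of drawing one point whose law is within $2$-Wasserstein distance $\varepsilon$ of
$$\pi(dx)\propto e^{-f(x)}dx,\qquad x\in\mathbb R^d, \tag{1}$$
from corrupted stochastic gradients of $f$. Our sampler has the form
$$x_{k+1}=x_k-h\,(\widehat S_k-\widehat S_{k-1})+\sqrt{2h}\,Z_k,\qquad Z_k\sim\mathcal N(0,I), \tag{2}$$
where $\widehat S_k$ robustly reconstructs the *sum* of the clean minibatch gradients over the current window of steps. The reconstruction is redone at each step, so an outlier that is recognized late has its effect undone. No individual gradient needs to be estimated accurately.

**Contributions.** Let $\kappa$ be the condition number and $q\ge2$ the number of moments of the noise norm. Define
$$r=\sigma/\varepsilon,\qquad \bar r=\max(r,2),\qquad \Psi=\eta\,d\,r^2\,\bar r^{4/q}. \tag{3}$$

- Against adaptive outliers, we reach error $O(\varepsilon+\sigma\sqrt\eta)$ with $\widetilde O(\sqrt\kappa\,\Psi)$ queries, plus terms which grow at most like $d^{3/4}$ (Theorem 1). The error floor involves neither $d$, $\kappa$ nor a logarithm.
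- In high dimension, every sampler needs $\widetilde\Omega(\Psi)$ queries, even for a Gaussian target with identity covariance and i.i.d. outliers (Theorem 2).
- For bounded $\kappa$ and large $d$, the complexity is therefore $\widetilde\Theta(\Psi)$, jointly in $d,\eta,\sigma$ and $\varepsilon$ (Corollary 1). For growing $\kappa$, a factor $\sqrt\kappa$ remains between the bounds.

**Related works.** The closest work is Bhatia et al. (2019), whose Rob-ULA algorithm runs a robust mean estimator at each of $\widetilde O(d)$ Langevin steps, for fixed accuracy. Dalalyan & Karagulyan (2019) bound the effect of gradient bias and variance on Langevin sampling. Combined with an optimal robust estimator, their result gives the floor $\sigma\sqrt\eta$ at the per-step cost described above. For bounded $\kappa$ and large $d$, our whole run costs no more than one such step, up to logarithms, and often much less.

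For uncorrupted noisy gradients, Das et al. (2023) and Paulin & Whalley (2026) exploit the absorption of gradient noise by the injected Gaussian, an idea we also use. See also Xiong & Rao (2026), and Pedrotti & Whalley (2026) for the bias with exact gradients. Oracle lower bounds without outliers appear in Chatterji et al. (2022) and, in fixed dimension, in Ou & Wang (2026). With exact first-order queries, constant accuracy in total variation is attainable with $d^{o(1)}$ queries (OpenAI, 2026).

Our filter builds on the spectral approach of Diakonikolas et al. (2016) and Lai et al. (2016). Our lower bound combines the fingerprinting method from differential privacy (Bun et al., 2014; Dwork et al., 2015), in its divergence theorem form (Portella & Harvey, 2024), with Poissonization and polynomial approximation (Valiant & Valiant, 2011; Wu & Yang, 2016).

**Agenda.** Section 2 describes the model. Section 3 presents the sampler and its guarantee. Section 4 gives the lower bound and the resulting complexity. All proofs are in Appendix A.

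## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$. The Wasserstein distances are $W_1\le W_2$, and $\Pi_R$ is the projection onto the centered ball of radius $R$. The constants $c,C>0$ are universal. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of logarithms of the parameters.

**Assumption 1.** *The potential $f$ is $C^2$ with $I\preceq\nabla^2f\preceq\kappa I$, and its minimizer satisfies $\|x^\star\|\le R_0$.*

An $\alpha$-strongly convex potential reduces to this case by rescaling, which turns $r$ into $\sigma/(\alpha\varepsilon)$.

**Assumption 2.** *A clean answer to a query $x$ is $\nabla f(x)+\xi$, where the law of $\xi$ given the past depends only on $x$. For some $q\ge2$,*
$$\mathbb E\xi=0,\qquad \mathbb E\xi\xi^\top\preceq\sigma^2I,\qquad \mathbb E\|\xi\|^q\le(\sigma\sqrt d)^q.$$

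For $q=2$ the last condition follows from the second, so that only a covariance bound is assumed.

**Assumption 3 ($\eta$-corruption).** *Each query is flagged with probability $\eta\le1/32$, independently of the past and of its clean answer. At a flagged query, the answer is replaced by an outlier. The flags are hidden from the sampler.*

Outliers are *adaptive* if they may depend on $f$, on the entire past and on the current clean answer. They are *static* if they equal $\nabla f(x)+\check\xi$, with $\check\xi$ drawn independently from one fixed, unknown law. The static case is Huber's original model. Between the two lies the model of Merad & Gaïffas (2023) for optimization, in which the outlier law depends on the current iterate. It arises when gradients are subsampled from a partly corrupted data set.

**Definition 1.** *The query complexity $N^\star(\varepsilon)$ is the least $n$ for which some randomized algorithm makes at most $n$ queries and returns $\widehat x$ with $W_2(\mathrm{law}(\widehat x),\pi)\le\varepsilon$ on every instance satisfying Assumptions 1–3.*

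The algorithm knows $\kappa,R_0,\sigma,q$ and $\eta$. The law of $\widehat x$ is taken over the randomness of both the algorithm and the oracle.

## 3 Adaptive Outliers

We begin with the filter. It receives several batches, whose means are unrelated, and estimates the sum of their clean averages. Differences within a batch do not depend on its mean, so they can be pooled in a single spectral constraint.

> **Algorithm 1: Pooled filter**
>
> **Input:** batches $(y_{ji})_{i\le m}$ for $j=1,\dots,t$, and a level $\Lambda$.
>
> 1. Minimize $\sum_{j,i,i'}(1-w_{jii'})$ over $w_{jii'}\in[0,1]$, subject to
> $$\sum_{i,i'}(1-w_{jii'})\le\frac{m^2}4\ \text{ for all }j,\qquad \frac1m\sum_{j,i,i'}w_{jii'}(y_{ji}-y_{ji'})(y_{ji}-y_{ji'})^\top\preceq2\Lambda I.$$
> 2. Set $I_j=\{i:\sum_{i'}w_{jii'}\ge m/2\}$.
> 3. Return $\widehat S=\sum_j|I_j|^{-1}\sum_{i\in I_j}y_{ji}$.

The first step is a semidefinite program.

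**Proposition 1.** *Let $y^*_{ji}=\mu_j+\zeta_{ji}$ with $\sum_{j,i}\zeta_{ji}\zeta_{ji}^\top\preceq\Lambda I$, and let $\bar y_j^*=\frac1m\sum_iy^*_{ji}$. Suppose that $y_{ji}=y^*_{ji}$ for all $i$ outside a set $O_j$ of size at most $m/8$. Then the program is feasible and, with $o=\sum_j|O_j|$,*
$$\Big\|\widehat S-\sum_j\bar y_j^*\Big\|\le\frac{17\sqrt{o\Lambda}}m.$$

We prove this in Appendix A.2. The comparison is with the clean *empirical* averages. Their sampling noise is deliberately left in, since the Gaussian term of (2) will absorb it.

To control $\Lambda$, we first trim each batch at a radius above the $(1-p)$-quantile of the noise norm. The appropriate level is $p=\bar r^{-2}$, which can be much larger than $\eta$. The parameters are
$$
\begin{gathered}
p=\bar r^{-2},\qquad \rho=\sigma\sqrt d\,p^{-1/q},\qquad J=\Big\lceil\frac{\kappa^{3/4}\sqrt d}{\varepsilon}\Big\rceil,\qquad h=\frac1{J\sqrt\kappa},\\
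M=\Big\lceil2\sqrt\kappa\log\Big(1+\frac{R_0+\sqrt d}\varepsilon\Big)\Big\rceil,\qquad K=MJ,\qquad R=\frac{R_0^2+2d}\varepsilon,\qquad \ell=\log\frac{4dKR^2}{\varepsilon^2},\\
m=\Big\lceil\max\Big(256\ell,\ \frac{\sigma^2}\kappa,\ 6\rho\sqrt h,\ \frac{\eta\rho^2\ell}{\varepsilon^2J}\Big)\Big\rceil,\qquad \Lambda=4\sigma^2mJ+64\rho^2\ell .
\end{gathered}\tag{4}
$$

> **Algorithm 2: Pooled Langevin sampler**
>
> Set $x_0=0$ and divide the steps $k=0,\dots,K-1$ into $M$ windows of $J$ consecutive steps. At step $k$:
>
> 1. Query $x_k$ $m$ times. Among the closed balls centered at one of these answers and containing more than half of them, take a smallest one. Call its center $c_k$.
> 2. Query $x_k$ another $2m$ times. Batch $k$ consists of the first $m$ new answers within distance $4\rho$ of $c_k$.
> 3. Compute $\widehat S_k$ by running Algorithm 1 on the batches of the current window so far. Set $g_k=\widehat S_k$ at the first step of a window, and $g_k=\widehat S_k-\widehat S_{k-1}$ otherwise.
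> 4. Draw $Z_k\sim\mathcal N(0,I)$ and set $x_{k+1}=x_k-hg_k+\sqrt{2h}Z_k$.
>
> Return $\widehat x=\Pi_R(x_K)$, or $\widehat x=0$ if a batch is incomplete or a program is infeasible.

**Theorem 1 (Upper bound).** *Grant Assumptions 1–3 with adaptive outliers, and let $0<\varepsilon\le\sqrt d$. Algorithm 2 satisfies*
$$W_2(\mathrm{law}(\widehat x),\pi)\le C(\varepsilon+\sigma\sqrt\eta),$$
*and its number of queries is*
$$\widetilde O\Big(\sqrt\kappa\,\Psi+\frac{\kappa^{5/8}\sigma\,\bar r^{2/q}}{\sqrt\varepsilon}\,d^{3/4}+\frac{\kappa^{1/4}(\kappa+\sigma^2)}{\varepsilon}\sqrt d\Big). \tag{5}$$

Appendix A.3 contains the proof. The leading term comes from balancing two errors. Trimming biases the gradient by about $\sigma\sqrt p$. The surviving outliers change its average over a window by about $\sqrt\eta\,(\sigma+\rho/\sqrt{mJ})$. Filtering each batch separately would put $m$ in place of $mJ$ in this bound, and would multiply the leading term by $J$, which grows like $\sqrt d$.

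For $\eta=0$ the leading term vanishes. The cost is then sublinear in $d$, although the total noise variance may be $\sigma^2d$.

## 4 Static Outliers

We now show that the term $\Psi$ is necessary in the weakest contamination model.

**Theorem 2 (Lower bound).** *Let $0<\eta\le1/32$ and $d\ge\max(q,1/\eta)$. Suppose that an algorithm makes $n$ queries and has $W_1$ error at most $\varepsilon$ for every $f(x)=\frac12\|x-\theta\|^2$ with $\|\theta\|\le8\varepsilon$, every noise satisfying Assumption 2 and all static outliers. Then $\varepsilon\ge\sigma\sqrt\eta/4$ and*
$$n\ge\frac{c\,\Psi}{\ell_0^6}-\frac{C\ell_0}\eta,\qquad\text{where }\ \ell_0=\log(d+d/\varepsilon^2).$$

The proof, in Appendix A.4, takes an outlier law with about $\eta n$ atoms, each of which looks like a clean answer. A correct sampler must respond to clean answers, and hence also to these atoms. Clean noise averages out over runs, whereas the atoms stay fixed and shift the output law. A sampler might recognize repeated atoms and use them to cancel this shift. We prevent that by giving the atoms a continuum of weights.

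**Corollary 1.** *Let $0<\eta\le1/32$ and $C\sigma\sqrt\eta\le\varepsilon\le R_0/8$. Suppose that $d$ exceeds a fixed polynomial in $\kappa,q,1/\eta,\sigma^{\pm1}$ and $\varepsilon^{\pm1}$. For both static and adaptive outliers,*
$$\widetilde\Omega(\Psi)\le N^\star(\varepsilon)\le\widetilde O(\sqrt\kappa\,\Psi).$$

This follows by applying Theorem 1 with a small constant multiple of $\varepsilon$. The remaining terms in both theorems are sublinear in $d$, while $\Psi$ is linear.

For comparison, the classical normal means bound shows that estimating $x^\star$ within $\varepsilon$ takes $\Omega(dr^2)$ queries, even without outliers. For bounded $\kappa$, robust sampling costs a fraction $\eta\bar r^{4/q}$ of this, up to logarithms. When $q=2$ the two costs meet only at the error floor. When $q>2$, sampling reaches the floor with $\widetilde\Theta(d\eta^{-2/q})$ queries, against $\Omega(d/\eta)$ for estimation.

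## 5 Conclusion

We characterized, up to logarithms, the high-dimensional query complexity of well-conditioned log-concave sampling under Huber contamination of the gradients. Adaptive outliers cost no more than i.i.d. ones, and both make the complexity linear in the dimension. We do not know whether the factor $\sqrt\kappa$ is necessary, and we do not claim that the sublinear terms in (5) are optimal. The complexity in total variation also remains open, since our lower bound uses the mean of the output.

# Supplementary Material

## A Proofs

### A.1 Preliminary lemmas

The first lemma shows that only the partial sums of the errors within each window matter. It is a perturbed iterate argument (Mania et al., 2017), with restarts in the spirit of Koloskova et al. (2023).

**Lemma 1.** *Let $h\kappa\le1$ and $\tau=Jh=\kappa^{-1/2}$. Let $u_{k+1}=(I-hH_k)u_k+\delta_k$, where the $H_k$ are random symmetric matrices with $I\preceq H_k\preceq\kappa I$. If $\|\sum_{i<j}\delta_{aJ+i}\|_{L^2}\le b\tau$ for every window $a$ and all $j\le J$, then*
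$$\|u_K\|_{L^2}\le e^{-Kh/2}\|u_0\|_{L^2}+6b.$$

*Proof.* Let $\Delta_a=\sum_{i<J}\delta_{aJ+i}$ and $\Delta_{-1}=0$. For $k=aJ+j$ with $0\le j<J$, define
$$D_k=(1-j/J)\Delta_{a-1}+\sum_{i<j}\delta_{aJ+i},\qquad \beta_k=\Delta_{a-1}/\tau,\qquad z_k=u_k-D_k.$$
We have $D_0=0$, $\|D_k\|_{L^2}\le2b\tau$ and $\|\beta_k\|_{L^2}\le b$. Moreover $D_{k+1}-D_k=\delta_k-h\beta_k$, including at the end of a window. Hence
$$z_{k+1}=(I-hH_k)z_k+hH_k(H_k^{-1}\beta_k-D_k).$$
In an eigenbasis of $H_k$, each coordinate of the right side is a convex combination. Convexity of the square gives
$$\|z_{k+1}\|^2\le(1-h)\|z_k\|^2+h\|H_k^{-1/2}\beta_k-H_k^{1/2}D_k\|^2\le(1-h)\|z_k\|^2+2h\|\beta_k\|^2+2h\kappa\|D_k\|^2.$$
The last two terms have total expectation at most $10hb^2$. Thus $\mathbb E\|z_K\|^2\le e^{-Kh}\mathbb E\|u_0\|^2+10b^2$, and adding $D_K$ back gives the claim. ∎

The next lemma quantifies the absorption of centered noise. It involves the Frobenius norm of the covariance rather than its trace, which is what allows a sublinear cost.

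**Lemma 2.** *Let $V_1,\dots,V_m$ be i.i.d. and centered, with covariance $\Gamma$ and $\|V_i\|\le1$. Let $Z\sim\gamma=\mathcal N(0,I)$ be independent of them. Then*
$$W_2\Big(\mathrm{law}\Big(Z+\sum_iV_i\Big),\gamma\Big)\le\sqrt2\,m\|\Gamma\|_F.$$

*Proof.* Let $V'$ be an independent copy of $V_1$. A Gaussian integral and the inequality $e^t\le1+t+t^2$ on $[-1,1]$ give
$$\chi^2(\mathrm{law}(Z+V_1)\,\|\,\gamma)=\mathbb Ee^{\langle V_1,V'\rangle}-1\le\mathbb E\langle V_1,V'\rangle^2=\|\Gamma\|_F^2.$$
The inequality of Talagrand (1996) states that $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$. Since $\mathrm{KL}\le\chi^2$, this settles $m=1$. Convolution with a common law does not increase $W_2$, so the general case follows by adding the $V_i$ one at a time. ∎

The following Riemann sum estimate is of the type proved by Altmeyer & Chorowski (2018). We include a short proof.

**Lemma 3.** *Let $dX_t=-\nabla f(X_t)dt+\sqrt2\,dB_t$ with $X_0\sim\pi$. For every integer $j\ge1$,*
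$$\mathbb E\Big\|\int_0^{jh}\nabla f(X_t)dt-h\sum_{i=0}^{j-1}\nabla f(X_{ih})\Big\|^2\le jh^3\kappa^2d.$$

*Proof.* Let $\phi$ be a coordinate of $\nabla f$. The diffusion is reversible, so the spectral theorem provides a measure $\nu_\phi$ on $[0,\infty)$ with
$$\mathbb E\phi(X_s)\phi(X_t)=\int e^{-\lambda|t-s|}\nu_\phi(d\lambda),\qquad\int\lambda\,\nu_\phi(d\lambda)=\mathbb E_\pi\|\nabla\phi\|^2.$$
The signed measure $\mathsf m=\mathbf 1_{[0,jh]}dt-h\sum_{i<j}\delta_{ih}$ is the derivative of a compactly supported sawtooth function $F$ with $\int F^2=jh^3/3$. By Plancherel's identity,
$$\iint e^{-\lambda|t-s|}\mathsf m(dt)\mathsf m(ds)=\frac1{2\pi}\int\frac{2\lambda\,\omega^2}{\lambda^2+\omega^2}|\widehat F(\omega)|^2d\omega\le\frac23\lambda jh^3.$$
Integrate against $\nu_\phi$, sum over the coordinates and use $\|\nabla^2f\|_F^2\le\kappa^2d$. ∎

**Lemma 4.** *Under Assumption 1, let $X\sim\pi$ and $R=(R_0^2+2d)/\varepsilon$. Then $\|X\|_{L^2}\le R_0+\sqrt d$ and $\|X-\Pi_RX\|_{L^2}\le\varepsilon/2$.*

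*Proof.* Integration by parts and $\langle\nabla f(x),x-x^\star\rangle\ge\|x-x^\star\|^2$ give $\mathbb E\|X-x^\star\|^2\le d$ and $\mathbb E\|X-x^\star\|^4\le d(d+2)$. Hence $(\mathbb E\|X\|^4)^{1/2}\le2(R_0^2+2d)$. Conclude with $(\|X\|-R)_+\le\|X\|^2/(4R)$. ∎

### A.2 Proof of Proposition 1

Consider the weights $w_{jii'}=\mathbf 1\{i,i'\notin O_j\}$. They satisfy $\sum_{i,i'}(1-w_{jii'})\le2m|O_j|\le m^2/4$. They also satisfy the spectral constraint, because
$$\frac1m\sum_{i,i'}(\zeta_{ji}-\zeta_{ji'})(\zeta_{ji}-\zeta_{ji'})^\top\preceq2\sum_i\zeta_{ji}\zeta_{ji}^\top.$$
The program is thus feasible, with value at most $2mo$.

Now let $w$ be optimal and put $l_j=m-|I_j|$. Each discarded index contributes more than $m/2$ to the objective. It follows that $l_j\le m/2$ and $\sum_jl_j\le4o$.

Fix a unit vector $v$, and set $a_{ji}=\langle v,y_{ji}-\mu_j\rangle$ and $a^*_{ji}=\langle v,\zeta_{ji}\rangle$. For $i\in I_j$ we have $\sum_{i'\notin O_j}w_{jii'}\ge m/4$, so that
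$$\frac m4a_{ji}^2\le\sum_{i'\notin O_j}w_{jii'}\big(2(a_{ji}-a_{ji'})^2+2(a^*_{ji'})^2\big).$$
Summing over $j$ and $i\in I_j$ bounds the right side by $4m\Lambda+2m\Lambda$. Therefore $\sum_j\sum_{i\in I_j}a_{ji}^2\le24\Lambda$. Finally,
$$m\Big\langle v,\widehat S-\sum_j\bar y_j^*\Big\rangle=\sum_j\sum_{i\in I_j\cap O_j}a_{ji}-\sum_j\sum_{i\in O_j\cup I_j^c}a_{ji}^*+\sum_j\frac{l_j}{m-l_j}\sum_{i\in I_j}a_{ji}.$$
The squared coefficients in these three sums add up to at most $o$, $5o$ and $\sum_jl_j^2/(m-l_j)\le4o$ respectively. By Cauchy–Schwarz, the total is at most $(\sqrt{24}+\sqrt5+\sqrt{96})\sqrt{o\Lambda}\le17\sqrt{o\Lambda}$. ∎

### A.3 Proof of Theorem 1

Write $\tau=Jh=\kappa^{-1/2}$. By (4), we have $h\le\varepsilon/(\kappa^{5/4}\sqrt d)$. Hence
$$h\kappa\le1\qquad\text{and}\qquad\sqrt\tau\,h\kappa\sqrt d\le\tau\varepsilon. \tag{6}$$

**A repaired run.** We first analyze a modified run, in which rare failures are repaired using knowledge of $f$ and of the flags. There are two kinds of repair.

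First, if $\|c_k-\nabla f(x_k)\|>3\rho$, we replace $c_k$ by $\nabla f(x_k)$. Let $\mathcal F_k$ be the history up to this point. Let $P_k$ be the law of a clean answer at $x_k$ conditioned to lie within $4\rho$ of $c_k$, and let $\mu_k$ be its mean.

Define $y^*_{k1},\dots,y^*_{km}$ as the first $m$ unflagged answers of step 2 which lie in this ball. If there are fewer than $m$, complete them with fresh draws from $P_k$. This definition does not involve the values of the outliers, so the $y^*_{ki}$ are i.i.d. with law $P_k$ given $\mathcal F_k$. Put $\zeta_{ki}=y^*_{ki}-\mu_k$.

Second, we replace $\widehat S_k$ by the sum of the $\bar y^*_j$ over the current window if any of the following has occurred in this window:

- step 2 produced fewer than $m$ unflagged answers in the ball;
- step 2 had more than $m/8$ flags;
- the sum of the $\zeta_{ji}\zeta_{ji}^\top$ has an eigenvalue above $\Lambda$.

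Otherwise, each actual batch agrees with $(y^*_{ji})_i$ after relabeling, except at its flagged points, and Proposition 1 applies. In every case,
$$\Big\|\widehat S_k-\sum_j\bar y^*_j\Big\|\le\frac{17\sqrt{o\Lambda}}m, \tag{7}$$
where $j$ runs over the window up to step $k$, and $o$ now counts the flags in step 2 over the window. Note that $\mathbb Eo=2\eta mJ$.

**Trimming.** By Markov's inequality, $\mathbb P(\|\xi\|>\rho)\le p\le1/4$. A clean answer is therefore rejected with probability at most $p$. As in the bias bound for quantile clipping (Merad & Gaïffas, 2023, Lemma 2), we apply Cauchy–Schwarz on the rejection event, here in each direction separately. This gives $\|\mathbb E[\xi\mathbf 1_{\text{rejected}}]\|\le\sigma\sqrt p$. Since $\xi$ is centered,
$$\|\mu_k-\nabla f(x_k)\|\le\frac{\sigma\sqrt p}{1-p}\le2\varepsilon,\qquad \mathbb E[\zeta_{ki}\zeta_{ki}^\top\mid\mathcal F_k]\preceq2\sigma^2I,\qquad\|\zeta_{ki}\|\le8\rho. \tag{8}$$

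**Repairs are rare.** Each answer is unflagged and within $\rho$ of $\nabla f(x_k)$ with probability at least $\frac{31}{32}\cdot\frac34>0.72$. Suppose that more than half of the answers in step 1 have this property. The selected ball then has radius at most $2\rho$ and contains one of them, so $\|c_k-\nabla f(x_k)\|\le3\rho$. This is the selection argument of Hsu & Sabato (2016). By Hoeffding's inequality, a repair of the center and each of the first two listed events have probability at most $e^{-m/256}\le e^{-\ell}$ per step.

For the third event, put $B=64\rho^2$. By (8), the conditional expectation of $\exp(\zeta_{ki}\zeta_{ki}^\top/B)$, given $\mathcal F_k$ and the earlier $\zeta_{ki'}$, is at most $e^{4\sigma^2/B}I$. Applying the Golden–Thompson inequality successively over one window yields
$$\mathbb E\operatorname{tr}\exp\Big(\sum_{j,i}\zeta_{ji}\zeta_{ji}^\top/B\Big)\le d\,e^{4\sigma^2mJ/B}.$$
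The third event thus has probability at most $de^{-\ell}$ per window. Altogether, a repair occurs with probability at most $4dKe^{-\ell}=\varepsilon^2/R^2$. When none occurs, the two runs coincide.

**Coupling with the diffusion.** Let $\bar\zeta_k=\frac1m\sum_i\zeta_{ki}$. Given $\mathcal F_k$, apply Lemma 2 to $V_i=-\sqrt{h/2}\,\zeta_{ki}/m$. These vectors have norm at most $1$ because $m\ge6\rho\sqrt h$, and their covariance is at most $(h\sigma^2/m^2)I$.

A measurable choice of optimal couplings gives a vector $Z_k'$, standard Gaussian given $\mathcal F_k$, such that
$$e_k:=\sqrt{2h}Z_k-h\bar\zeta_k-\sqrt{2h}Z'_k\quad\text{satisfies}\quad\mathbb E[e_k\mid\mathcal F_k]=0,\qquad\|e_k\|_{L^2}\le\frac{2h^{3/2}\sigma^2\sqrt d}m. \tag{9}$$
The conditional mean vanishes because all three terms are conditionally centered. We include $Z'_k$ in $\mathcal F_{k+1}$. The $Z_k'$ are then i.i.d., and the $e_k$ are martingale differences.

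Using independent Brownian bridges, construct a Brownian motion with increments $\sqrt hZ_k'$ on the grid. Let $X$ be the Langevin diffusion which it drives, started from an independent $X_0\sim\pi$. The difference $u_k=x_k-X_{kh}$ obeys the recursion of Lemma 1. Here $H_k$ is the average Hessian on the segment $[X_{kh},x_k]$, and
$$\delta_k=\int_{kh}^{(k+1)h}\big(\nabla f(X_t)-\nabla f(X_{kh})\big)dt+e_k-h\big(\mu_k-\nabla f(x_k)\big)-h(g_k-\bar y^*_k).$$

We bound in $L^2$ the partial sums of these four terms from the start of a window.

1. By stationarity, Lemma 3 and (6), the first is at most $\sqrt\tau\,h\kappa\sqrt d\le\tau\varepsilon$.
2. By orthogonality, (9) and $m\ge\sigma^2/\kappa$, the second is at most $2\sqrt\tau\,h\kappa\sqrt d\le2\tau\varepsilon$.
3. By (8), the third is at most $2\tau\varepsilon$.
4. The $g_k$ telescope to $\widehat S_k$. By (7) and (4), the fourth is at most
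$$17\tau\sqrt{\frac{2\eta\Lambda}{mJ}}\le17\tau\sqrt{8\eta\sigma^2+128\varepsilon^2}.$$

Lemma 1 therefore applies with $b=C(\varepsilon+\sigma\sqrt\eta)$. Lemma 4 and the choice of $M$ give $e^{-Kh/2}\|u_0\|_{L^2}\le\varepsilon$. The projection is $1$-Lipschitz, and the outputs of the two runs differ by at most $2R$. Using Lemma 4 again,
$$W_2(\mathrm{law}(\widehat x),\pi)\le2R\cdot\frac\varepsilon R+(\varepsilon+6b)+\frac\varepsilon2.$$

**Number of queries.** The algorithm makes at most $3MmJ$ queries, where $M=\widetilde O(\sqrt\kappa)$ and
$$mJ\le C\Big(\frac{\eta\rho^2\ell}{\varepsilon^2}+\rho\,\kappa^{-1/4}\sqrt J+J\Big(\ell+\frac{\sigma^2}\kappa\Big)\Big).$$
Since $\eta\rho^2/\varepsilon^2=\Psi$ and $J\le2\kappa^{3/4}\sqrt d/\varepsilon$, this gives (5). ∎

### A.4 Proof of Theorem 2

We use oracles which answer $x-Y$. Here $Y$ has law $(1-\eta)P+\eta Q$, the clean law $P$ has mean $\theta$, and $Q$ is arbitrary. The output is then a randomized function of $n$ i.i.d. copies of $Y$. Smaller contamination rates are covered too, by mixing $P$ into $Q$.

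**The error floor.** Suppose that $\varepsilon<\sigma\sqrt\eta/4$, and take a vector $u$ of norm $4\varepsilon/\eta$. Both $\delta_0$ and $(1-\eta)\delta_0+\eta\delta_u$ are admissible clean laws, since $\eta\|u\|^2\le\sigma^2$ and $\|u\|\le\sigma\sqrt d$. The second is a contamination of the first. A single output law would then be within $\varepsilon$ of two targets at distance $4\varepsilon$, which is impossible. From now on, $r\le4/\sqrt\eta$.

**Clean laws.** Within this proof, set
$$p=\min(1,1024/r^2),\qquad s=\sigma p^{-1/q}/4,\qquad a=8\varepsilon/p,$$
and note that $p\ge\eta\ge1/d$. For $\|\vartheta\|\le a$, let
$$P_\vartheta=(1-p)\delta_0+p\,\mathcal N(\vartheta,s^2I).$$
Its mean $\theta=p\vartheta$ has norm at most $8\varepsilon$. If $p<1$, then $a=\sigma/(4\sqrt p)\le\sigma\sqrt d/4$. In all cases, the covariance $ps^2I+p(1-p)\vartheta\vartheta^\top$ is at most $\sigma^2I$.

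A standard Gaussian vector $G$ satisfies $(\mathbb E\|G\|^q)^{1/q}\le\sqrt{d+q}\le\sqrt{2d}$. Thus, under $P_\vartheta$,
$$(\mathbb E\|Y-\theta\|^q)^{1/q}\le a\mathbf 1_{p<1}+p^{1/q}s\sqrt{2d}\le\sigma\sqrt d,$$
and Assumption 2 holds.

Project the output onto the ball of radius $R=(64\varepsilon^2+2d)/\varepsilon$. By Lemma 4 and the $W_1$ guarantee, its mean is then within $3\varepsilon/2$ of $\theta$ under every admissible contamination.

**Outlier laws.** Put
$$\nu=\eta n+6\log(8R/\varepsilon),\qquad N=2\nu/\eta\ge2n.$$
Let $\Xi$ be a Poisson process of pairs $(\lambda,u)\in[0,1]\times\mathbb R^d$ with intensity $\nu\,d\lambda\otimes\mathcal N(\vartheta,s^2I)$. Given $\Xi$, let the multiset $\mathcal D$ be a Poisson process with intensity
$$NP_\vartheta+\sum_{(\lambda,u)\in\Xi}\lambda\,\delta_u.$$

Order $\mathcal D$ at random and run the algorithm on its first $n$ points. Let $A(\mathcal D)$ be the projected output, averaged over this order and over the internal randomness. Set $A(\mathcal D)=0$ if $|\mathcal D|<n$. The function $A$ does not depend on $\vartheta$, and $\|A\|\le R$.

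When $|\Xi|\le2\nu$, the normalized intensity of $\mathcal D$ is a static contamination of $P_\vartheta$ at rate at most $\eta$. Poisson tail bounds give $\mathbb P(|\Xi|>2\nu)\le e^{-\nu/3}$ and $\mathbb P(|\mathcal D|<n\mid\Xi)\le e^{-N/8}$. Consequently,
$$\big\|\mathbb E[A(\mathcal D)\mid\Xi]-\theta\big\|_{L^2}\le\tfrac32\varepsilon+Re^{-N/8}+2Re^{-\nu/6}\le2\varepsilon. \tag{10}$$

**Atoms have little influence.** Let $U\sim\mathcal N(\vartheta,s^2I)$ be independent of $\mathcal D$, and define
$$w_j=\mathbb E\langle A(\mathcal D+j\delta_U),U-\vartheta\rangle,\qquad W(\lambda)=e^{-\lambda}\sum_{j\ge0}w_j\frac{\lambda^j}{j!}.$$
We have $|w_j|\le Rs\sqrt d$.

We use the Mecke formula (Last & Penrose, 2017, Theorem 4.1). For a Poisson process $\Phi$ with intensity $\mathsf m$ and integrable $F$, it states that
$$\mathbb E\sum_{z\in\Phi}F(z,\Phi)=\int\mathbb EF(z,\Phi+\delta_z)\,\mathsf m(dz).$$
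Mark each point $(\lambda,u)$ of $\Xi$ with its multiplicity in $\mathcal D$, which is Poisson with mean $\lambda$. For bounded $\psi$, the formula gives
$$\mathbb E\Big\langle A(\mathcal D),\sum_{(\lambda,u)\in\Xi}\psi(\lambda)(u-\vartheta)\Big\rangle=\nu\int_0^1\psi W. \tag{11}$$
The sum in (11) is a centered function of $\Xi$ with second moment $\nu s^2d\int_0^1\psi^2$. Take $\psi=W$, condition on $\Xi$, and apply Cauchy–Schwarz with (10). We obtain
$$\|W\|_{L^2[0,1]}\le\omega:=2\varepsilon s\sqrt{d/\nu}. \tag{12}$$

**Clean points have little influence.** Let $L=\lceil\log_2(2R\sqrt\nu/\varepsilon)\rceil$, so that $L!\ge R\sqrt\nu/\varepsilon$. On $[0,1]$, the polynomial $T(\lambda)=\sum_{j\le L}w_j\lambda^j/j!$ differs from $e^\lambda W(\lambda)$ by at most $Rs\sqrt d/L!\le\omega/2$. Hence $\|T\|_{L^2[0,1]}\le4\omega$.

The derivative at $0$ of the $j$-th orthonormal Legendre polynomial on $[0,1]$ has modulus $\sqrt{2j+1}\,j(j+1)$. Expanding $T$ in this basis gives
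$$|w_1|=|T'(0)|\le4\omega\Big(\sum_{j=1}^L(2j+1)j^2(j+1)^2\Big)^{1/2}\le14L^3\omega. \tag{13}$$

**The total influence must be large.** Let $g(\vartheta)=\mathbb EA(\mathcal D)$. The multiset $\mathcal D$ consists of zeros and of independent $\mathcal N(\vartheta,s^2I)$ locations, whose number and multiplicities have a law free of $\vartheta$. Since $A$ is bounded, we may differentiate the Gaussian densities under the expectation. Thus $g$ is $C^1$ and
$$s^2\operatorname{div}g(\vartheta)=\mathbb E\Big\langle A(\mathcal D),\sum_{\text{locations }u}(u-\vartheta)\Big\rangle=Np\,w_1+\nu\int_0^1W.$$
The last equality uses the Mecke formula for the clean locations and (11) for the atoms. Since $\nu\le Np$, the bounds (12) and (13) give
$$s^2\operatorname{div}g(\vartheta)\le15L^3Np\,\omega\qquad\text{for all }\|\vartheta\|\le a.$$

On the other hand, (10) implies $\|g(\vartheta)-p\vartheta\|\le2\varepsilon$ on this ball. By the divergence theorem, the average of $\operatorname{div}g$ over the ball is at least $\frac da(pa-2\varepsilon)=\frac34pd$. Comparing the two bounds and substituting $N$ and $\omega$, we find
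$$\nu\ge\frac{\eta^2s^2d}{6400\,L^6\varepsilon^2}\ge\frac{c\,\eta\Psi}{L^6}, \tag{14}$$
where we used $p^{-2/q}\ge\bar r^{4/q}/1024$.

If $n\ge\Psi$ there is nothing left to prove. Otherwise $\eta n\le\eta\Psi\le256d$, because $r$ and $\bar r$ are at most $4/\sqrt\eta$. Both $L$ and $\log(8R/\varepsilon)$ are then at most $C\ell_0$. Substituting $\nu=\eta n+6\log(8R/\varepsilon)$ in (14) and dividing by $\eta$ completes the proof. ∎
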